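# Critical Bandwidth of Linear Networked Control Systems with Uniform Quantizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Networked Control Systems (NCS) of Borri, Pola and Di Benedetto, one packet at a time travels around the loop, and its delay grows with its length. A finer quantizer thus slows the loop, while a slower loop calls for a finer quantizer. We determine the bandwidth that reconciles the two effects, for unstable, stabilizable linear plants and almost every sampling time. Above this critical bandwidth, finite-state controllers regulate the plant to any accuracy at any network latency, provided that the round-trip time is held constant. Below it, no controller works once the round trip is long enough. For a single-input plant of order $n$, let $h$ be the sum and $\sigma_1$ the largest of the real parts of the unstable eigenvalues. In nats per second, without overhead or dropouts, the critical bandwidth is $(n+1)h+n\sigma_1$ for the state grid on which symbolic models are built. It is $2h+\sigma_1$ for the best non-saturating uniform quantizer, against $2h$ for unrestricted encoders. For the grid we also solve the multi-input case, where the answer depends on the input matrix.

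## 1 Introduction

Symbolic models make it possible to enforce logical specifications over imperfect networks [3, 18]. In the model of Borri, Pola and Di Benedetto [3], the sensor sends the index of the grid cell that contains the state, the controller replies with an input symbol, and only then is another sample sent. Their symbolic models achieve any accuracy when the grid is fine enough. However, the delay bounds in [3] contain the logarithm of the number of cells, so refining the grid changes the system to be controlled. This paper asks how much bandwidth is needed for some grid to be fine enough for the delay that it causes.

The data-rate theorem [1, 10, 15] suggests that the answer is governed by the entropy $h$ of the plant, counted once for each branch of the loop. The closest earlier work is that of Wong and Brockett [16]. They let the delays in both branches depend on codeword lengths, and obtained a necessary condition of this type together with sufficient conditions. In these results, and in their extension to large delays [6], the encoder is freely designed. Static quantizers [7] and the joint effect of delay and quantization [9] are well understood for scalar plants. For linear controllers over additive-noise channels, delay is known to raise the required signal-to-noise ratio [4]. To our knowledge, the exact bandwidth needed by a uniform quantizer in a multidimensional loop with length-dependent delay has not been determined.

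A converse is not immediate, because the plant is free of noise. Delchamps [5] showed that a controller with memory can then locate the state far more precisely than one cell, so the quantization error cannot simply be treated as a disturbance.

We consider unstable, stabilizable linear plants and *regular* sampling times. Almost every sampling time is regular, and all are if the spectrum is real. Our contributions are the following.

– *A converse for all controllers.* Over long round trips, no controller that keeps the state bounded can shrink its uncertainty by more than a constant factor in any fixed unstable direction (Lemma 2). This gives lower bounds on the alphabets of uniform quantizers.

– *The critical bandwidth of the grid.* Without overhead or dropouts it equals $n\kappa+h$ nats per second, where $\kappa$ is the growth rate of an explicit Gramian expression (Theorem 5). For single-input plants, and for generic plants with $m$ inputs, $\kappa=2\sigma_1+\sigma_{m+1}+\sigma_{2m+1}+\cdots$, where $\sigma_1\ge\sigma_2\ge\cdots$ are the real parts of the unstable eigenvalues (Theorem 1). Stable modes, which are free in the data-rate theorem, are paid for through $n$.

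– *The critical bandwidth of the best uniform quantizer.* Suppose that the non-stable part of the plant is cyclic, as it is for every single-input plant. Optimizing over all non-saturating uniform quantizers of linear outputs then gives $2h+\sigma_1$, which still exceeds $2h$.

The lower bounds hold for the time-varying delays of [3] and for every finite specification. The matching designs solve the regulation problem and need a constant round-trip time. Proposition 1 shows that long round trips are impossible otherwise.

Sections 2 and 3 introduce the notation and the problem. Section 4 studies $\kappa$. Section 5 proves the lower bounds, and Section 6 gives the controllers and the main theorem. Section 7 contains two examples and Section 8 concludes. A lemma on exponential polynomials is proved in the Appendix.

## 2 Notation and preliminary definitions

*Notation.* The symbols $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$ denote the infinity, Euclidean and Frobenius norms, and $[a;b]=[a,b]\cap\mathbb Z$. Floors of vectors are taken entrywise, and $[x]_\mu=\mu\lfloor x/\mu\rfloor$. The closed $\varepsilon$-neighborhood of a set $X$ is $\mathcal B_\varepsilon(X)$.

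*Preliminary definitions.* An *exponential polynomial* is a finite sum $f(T)=\sum_\nu f_\nu(T)e^{\nu T}$ with distinct $\nu\in\mathbb C$ and nonzero polynomials $f_\nu$. Its *order* is $\operatorname{ord}f=\max\operatorname{Re}\nu$.

Given $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$, let $E_+,E_0,E_-$ be the spectral subspaces of $A$ for positive, zero and negative real parts, and let $E_u=E_+\oplus E_0$. We fix a basis of each. The indices $+,0,-,u$ denote the corresponding restrictions and spectral projections. Set $d=\dim E_+$ and $r=\dim E_u$. The eigenvalues $\lambda_1,\dots,\lambda_d$ of $A_+$, repeated by multiplicity, have real parts $\sigma_1\ge\dots\ge\sigma_d>0$, and $h=\sum_i\sigma_i$. For $T>0$ put
$$F=e^{AT},\qquad Z=F^{-1},\qquad \Psi=\int_0^Te^{-As}\,ds,\qquad G=F\Psi B .$$
Then $\det F_+=\det F_u=e^{hT}$. As $T\to\infty$, $Z_+\to0$ and $\Psi_+\to A_+^{-1}$.

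We call $T$ *non-pathological* if no two distinct eigenvalues of $A_u$ differ by an integer multiple of $2\pi i/T$. Two classical facts will be used.

(F1) Sampling with a zero-order hold and a non-pathological period preserves the controllability of any pair with state matrix $A_u$ [8].

(F2) If $(A_u,B_u)$ is controllable and $A_u$ is *cyclic* (one Jordan block per eigenvalue), then $(A_u,B_u\bar u)$ is controllable for all $\bar u\in\mathbb R^m$ outside a proper algebraic set [17].

The letters $c,C$ denote positive constants that may change from line to line. Unless the network is involved, they depend only on $(A,B)$. The phrase "$T$ large" and the terms $o(1)$, $o(T)$ may also depend on the sampling time $\tau$.

## 3 Networked Control Systems and Control Problem

We use the NCS of [3] with a linear plant, and treat the input alphabet as a design variable.

**Plant.** The plant is $\dot x=Ax+Bu$, with $(A,B)$ stabilizable and $d\ge1$. Inputs take values in a finite set $\mathbf U\subset\mathbb Q^m$.

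**Sensor.** Iteration $k\ge1$ starts at time $M_k\tau$, where $M_1=0$. The sensor then sends a symbol $w_k$, from an alphabet of size $K$, that depends on $x_k=x(M_k\tau)$. We compare three classes.

(S1) *Grid*, as in [3]. Here $w_k=[x_k]_\mu$ and $K=|[\mathbf X]_\mu|$. The range $\mathbf X$ is a finite union of grid cells containing $\mathcal B_\varepsilon(X_Q)$, with $\varepsilon$ and $X_Q$ as in Problem 1.

(S2) *Uniform quantizer of arbitrary shape.* Here $w_k=\lfloor Lx_k\rfloor$ for a freely chosen $L\in\mathbb R^{p\times n}$, $p\le n$. There is no saturation: the $i$-th entry of $w_k$ must stay in a fixed set of $K_i$ consecutive integers, and $K=\prod_iK_i$.

(S3) *Unrestricted encoder.* Here $w_k$ is any function of $x_k$ with at most $K$ values.

**Network.** Iteration $k$ lasts $N_k=M_{k+1}-M_k$ sampling intervals, where $N_k\in[N_{\min};N_{\max}]$ is chosen adversarially. Following [3], the longest round trip $T=N_{\max}\tau$ is
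$$T=\tau\left\lceil\frac{1+N_{\rm pd}}{\tau}\left(\Delta+\frac{\lceil(1+N^+_{\rm pc})\lceil\log_2K\rceil\rceil+\lceil(1+N^+_{\rm cp})\lceil\log_2|\mathbf U|\rceil\rceil}{\beta}\right)\right\rceil .$$
The *bandwidth* $\beta$ is the minimum channel capacity in bits per second. The *latency* $\Delta$ is the sum of the maximum access, delivery and computation times. The numbers $N^+_{\rm pc},N^+_{\rm cp}>-1$ are relative overheads, and $N_{\rm pd}$ bounds the number of successive dropouts. Setting
$$\rho_s=\frac{(1+N_{\rm pd})(1+N^+_{\rm pc})}{\ln2},\qquad \rho_a=\frac{(1+N_{\rm pd})(1+N^+_{\rm cp})}{\ln2},$$
we get
$$T=(1+N_{\rm pd})\Delta+\frac{\rho_s\ln K+\rho_a\ln|\mathbf U|}{\beta}+O(1),\tag{1}$$
where the last term is nonnegative and bounded independently of $\Delta$, $K$ and $\mathbf U$.

**Symbolic controller.** The controller is a finite Moore machine. Its first output $v_1$ is fixed, and for $k\ge2$ it reads $w_k$ and returns $v_k\in\mathbf U$.

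**Zero-order hold.** The value $v_{k-1}$ is applied throughout iteration $k$, with $v_0=0$. We call the loop *timed* if $N_k=N_{\max}$ for all $k$. This is the case when $N_{\min}=N_{\max}$, and it can be enforced by buffering early packets until the deadline. In a timed loop,
$$x_{k+1}=Fx_k+Gv_{k-1}.\tag{2}$$

**Problem 1.** Let $Q$ be a transition system with a finite state set $X_Q\subset\mathbb R^n$, and let $\varepsilon>0$. Find a sensor in the given class, a set $\mathbf U$, a controller and a set $\mathbf X_0$ with nonempty interior, such that every sequence $\{x(s\tau)\}_{s\ge0}$ generated from $\mathbf X_0$ stays within $\varepsilon$ of some run of $Q$.

*Regulation* is the case in which $Q$ consists of the origin with a self-loop.

**Definition 1.** A number $\beta^*$ is the *critical bandwidth* of a class of sensors if both of the following hold.

1. If $\beta>\beta^*$, then for every $\Delta\ge0$ and $\varepsilon>0$ the regulation problem for the timed loop has solutions, with arbitrarily large $T$.
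2. If $\beta<\beta^*$, then for every $Q$ and $\varepsilon$ there is $T^*$, independent of $\Delta$, such that every solution of Problem 1, timed or not, has $T\le T^*$.

In case 2, equation (1) shows that packet lengths are bounded and that there is no solution when $\Delta>T^*$.

## 4 The Resolution Exponent

An error in $x_k$ cannot be counteracted until it has been multiplied by $F^2$. The following quantity measures the input then needed to remove it. Let
$$W=\sum_{j=0}^{d-1}Z_+^jB_+(Z_+^jB_+)^\top,\qquad \Gamma(T)=\|W^{-1/2}F_+^2\|_F .$$
For the neutral modes, let $W_0=\sum_{j=0}^{r-d-1}Z_0^j\Psi_0B_0(Z_0^j\Psi_0B_0)^\top$. Consider the exponential polynomials
$$f_1=\det W,\quad f_2=\operatorname{tr}\big((F_+^2)^\top\operatorname{adj}(W)F_+^2\big),\quad f_3=\operatorname{tr}F_+,\quad f_4=\det W_0,$$
with $f_4=1$ if $r=d$. By (F1), $W$ and $W_0$ are positive definite at non-pathological $T$, so none of the $f_i$ vanishes identically. Moreover, $\Gamma^2=f_2/f_1$, $\operatorname{ord}f_3=\sigma_1$ and $\operatorname{ord}f_4=0$.

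**Definition 2.** The *resolution exponent* of the plant is $\kappa=\frac12(\operatorname{ord}f_2-\operatorname{ord}f_1)$. A sampling time $\tau$ is *regular* if every $T\in\tau\mathbb N$ is non-pathological and $T^{-1}\ln|f_i(T)|\to\operatorname{ord}f_i$ along $\tau\mathbb N$ for $i\in[1;4]$.

By Lemma 3 in the Appendix, almost every $\tau$ is regular, and every $\tau$ is regular if $A_u$ has real spectrum. For regular $\tau$,
$$\Gamma(T)=e^{(\kappa+o(1))T},\qquad T\in\tau\mathbb N.\tag{3}$$
A real or complex change of basis alters $\Gamma$ by a bounded factor, so $\kappa$ is intrinsic. Since $W$ is bounded for large $T$, we have $\kappa\ge2\sigma_1$.

**Theorem 1.** *Suppose that either (a) $m=1$, or (b) the eigenvalues of $A_+$ are simple and, in an eigenbasis, any $\min(m,d)$ rows of $B_+$ are linearly independent. Then*
$$\kappa=2\sigma_1+\sum_{j\ge1,\ jm<d}\sigma_{jm+1}.$$
*In particular, $\kappa=h+\sigma_1$ when $m=1$.*

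*Proof.* We drop the index $+$. Choose a complex basis in which $A$ is in upper triangular Jordan form, with the $\lambda_i$ in nonincreasing lexicographic order (real part first). For $I=\{i_1<\dots<i_s\}$, let $W_I$ be the principal submatrix of $W$ on $I$, and set
$$\operatorname{wt}(I)=\sum_{t=1}^s\lfloor(t-1)/m\rfloor\,\sigma_{i_t}.$$
Row $i$ of $Z^jB$ is $e^{-j\lambda_iT}$ times a polynomial row. Each term of a minor of $[B,ZB,\dots,Z^{d-1}B]$ uses each power of $Z$ at most $m$ times. By rearrangement, every $s\times s$ minor on the rows $I$ has order at most $-\operatorname{wt}(I)$. The Cauchy–Binet formula and Lemma 3 give
$$\operatorname{ord}\det W_I\le-2\operatorname{wt}(I),\tag{4}$$
with equality as soon as one minor has order $-\operatorname{wt}(I)$. We exhibit such a minor for $I=[1;d]$ and for $I=[2;d]$.

In case (a), the rows $I$ describe a controllable pair $(A',b')$. For $I=[2;d]$, this is the quotient by the eigenvector $e_1$. The minor formed by the first $s$ columns is
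$$\det[b',A'b',\dots,A'^{\,s-1}b']\prod_{i<j,\ i,j\in I}\frac{e^{-\lambda_jT}-e^{-\lambda_iT}}{\lambda_j-\lambda_i},$$
where a factor means $-Te^{-\lambda_iT}$ if $\lambda_i=\lambda_j$. This identity is Vandermonde's formula for distinct eigenvalues, and extends by continuity. The factor indexed by $i<j$ has order $-\sigma_j$, so the product has order $-\operatorname{wt}(I)$.

In case (b), split $I$ into consecutive groups $I_0,I_1,\dots$ of size $m$, the last possibly smaller. For each full group $I_j$, take all columns of $Z^jB$. For a smaller last group, take columns of the next block on which its rows have a nonzero minor. The Laplace expansion is a sum over partitions $(I_j')$ of $I$ with the same group sizes. Each term is a constant times $\exp(-T\sum_jj\sum_{i\in I'_j}\lambda_i)$. Since the eigenvalues are distinct, an exchange argument shows that $(I_j)$ is the unique lexicographic minimizer of the double sum. Its coefficient is nonzero by hypothesis, so this term survives and has order $-\operatorname{wt}(I)$.

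Now $\|W^{-1/2}e_i\|_2^2=\det W_{[1;d]\setminus\{i\}}/\det W$, and
$$\operatorname{wt}([1;d])-\operatorname{wt}([1;d]\setminus\{i\})=\Big\lfloor\frac{i-1}m\Big\rfloor\sigma_i+\sum_{i<jm+1\le d}\sigma_{jm+1}\ \le\ \Sigma:=\sum_{j\ge1,\ jm<d}\sigma_{jm+1},$$
with equality for $i=1$. By Lemma 3, choose a regular $\tau$ along whose multiples $\det W_{[2;d]}$ also grows at its order. Then (4) and its equality cases yield $\|W^{-1/2}\|\le e^{(\Sigma+o(1))T}$ and $\|W^{-1/2}e_1\|=e^{(\Sigma+o(1))T}$. Since $\|F^2\|=e^{(2\sigma_1+o(1))T}$ and $F^2e_1=e^{2\lambda_1T}e_1$, equation (3) gives $\kappa=2\sigma_1+\Sigma$. ∎

## 5 Lower Bounds on the Alphabets

In this section the loop is (2), and $v_k$ may be any function of $k$ and $w_1,\dots,w_k$. This covers non-deterministic machines, by fixing one resolution of their choices. We say that the loop is *bounded by $R$* if $\|x_k\|\le R$ for all $k$ and all $x_1\in\mathbf X_0$.

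Fix $\bar x$ and a ball $Y\subset E_+$ with $\bar x+Y\subseteq\mathbf X_0$. We consider only trajectories starting in $\bar x+Y$, and take volumes in $E_+$. If two of them produce the same *word* $(w_1,\dots,w_k)$, they receive the same inputs $v_0,\dots,v_k$. Hence, with $y=x_k-x_k'\in E_+$,
$$x_j-x_j'=F^{j-k}y,\qquad j\in[1;k+2].\tag{5}$$
Let $\mathcal D\subset E_+$ be the set of all such differences $y$ with $k\ge d$.

We first recall the classical volume bound [10, 15, 16].

**Lemma 1.** *For any sensor, a bounded loop has $K\ge e^{hT}$ and $|\mathbf U|\ge e^{hT}$.*

*Proof.* The initial states that lead to given inputs $v_1,\dots,v_k$ lie in a translate of $Z_+^{k+1}\{y\in E_+:\|y\|\le2R\}$. At most $\min(K,|\mathbf U|)^k$ such sets cover $\bar x+Y$. Compare volumes and let $k\to\infty$. ∎

By the Cayley–Hamilton theorem,
$$Z_+^d=\sum_{j<d}c_jZ_+^j,\qquad \eta:=\sum_{j<d}|c_j|\to0\quad\text{as }T\to\infty.\tag{6}$$
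For a sensor $w_k=\lfloor Lx_k\rfloor$, define
$$S=\{y\in E_+:\ \|LZ^jy\|\le1\text{ for all }j\in[0;d-1]\}.$$
By (5), $\mathcal D\subseteq S$. The next lemma shows that, whatever the controller, $\mathcal D$ is comparable to $S$ in every direction.

**Lemma 2.** *Let $T$ be large and let the loop be bounded, with $w_k=\lfloor Lx_k\rfloor$. Then $S$ is compact, and every linear functional $\ell$ on $E_+$ satisfies*
$$\max_S|\ell|\le C\sup_{\mathcal D}|\ell| .$$
*Neither $C$ nor the threshold on $T$ depends on $L$, the controller, $\mathbf X_0$ or the bound.*

*Proof.* If $S$ is unbounded, some nonzero $y\in E_+$ has $LZ^jy=0$ for $j<d$. By Cayley–Hamilton, $LF^jy=0$ for all $j$. Two initial states differing by a small multiple of $y$ then produce the same symbols forever. By (5) they separate exponentially, which is a contradiction. So $S$ is a symmetric convex body.

Take $T$ so large that $\eta\le1$. For $y\in S$, induction with (6) gives $\|LZ^jy\|\le\eta$ for all $j\ge d$. Therefore
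$$ZS\subseteq S,\qquad Z^dS\subseteq\eta S.\tag{7}$$
Normalize $\ell$ so that $\max_S|\ell|=1$, and set $\delta=\sup_{\mathcal D}|\ell|$. Among the sections of $S$ parallel to $\ker\ell$, the central one is the largest by Brunn's theorem. Also, $S$ contains a double cone over this section with apexes on $\ell=\pm1$. Hence
$$\operatorname{vol}\{y\in S:|\ell(y)|\le t\}\le d\,t\operatorname{vol}S,\qquad t>0.\tag{8}$$

Fix a word of length $k\ge d$ that occurs, and let $X$ be the set of corresponding states $x_k$. We count its extensions by $d$ symbols. Choose a maximal family $\bar x^1,\dots,\bar x^J\in X$ whose pairwise differences lie outside $\frac12Z^dS$. The sets $\bar x^i+\frac14Z^dS$ are disjoint. By (7), they lie in
$$\bar x^1+\{y\in2S:|\ell(y)|\le\delta+\eta\}.$$
Since $\det Z_+^d=e^{-dhT}$, inequality (8) gives $J\le8^dd\,(\delta+\eta)e^{dhT}$.

By maximality, the sets $\bar x^i+\frac12Z^dS$ cover $X$. Take two states of $X$ in one of these sets, and suppose that their symbols agree up to time $k+j-1$, where $j\in[1;d]$. Their difference at time $k+j$ lies in $Z^{d-j}S\subseteq S$, so their images under $L$ differ by at most $1$ in each entry. Thus $w_{k+j}$ has at most $2^p$ possible values, given the set and the previous symbols. The word therefore has at most
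$$2^{pd}J\le C_1(\delta+\eta)e^{dhT}$$
extensions, where $C_1$ depends only on $n$.

It follows that the number of words of length $jd$ is at most a constant times $\big(C_1(\delta+\eta)e^{dhT}\big)^j$. The initial states that produce one of them lie in a translate of $Z^{jd-1}S$, of volume $e^{-(jd-1)hT}\operatorname{vol}S$. These sets cover $\bar x+Y$. Letting $j\to\infty$ gives $C_1(\delta+\eta)\ge1$. Hence $\delta\ge1/(2C_1)$ once $\eta\le1/(2C_1)$. ∎

**Theorem 2.** *Let $T$ be large and let the loop be bounded by $R$.*

*(a) For a sensor of class (S1) and non-pathological $T$, we have $R/\mu\ge c\,\Gamma(T)$.*

*(b) For a sensor of class (S2), we have $K\ge c\,e^{hT}\,(1+|\operatorname{tr}F_+|)$.*

*Proof.* All matrices are restricted to $E_+$, and we drop the index on them.

(a) Apply Lemma 2 with $L=I/\mu$. For large $T$ the map $Z$ is a contraction, so $S=\{y\in E_+:\|y\|\le\mu\}$.

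By (2), $\Psi Bv_{k-1}=Zx^+_{k+1}-x^+_k$. Since $\Psi^{-1}$ is bounded, $Bv_{k-1}=Bu_{k-1}$ for some $u_{k-1}$ with $\|u_{k-1}\|\le CR$. Iterating and using boundedness,
$$\Psi^{-1}x_k^+=-\sum_{j\ge0}Z^jBu_{k-1+j}.$$
The definition of $W$ gives $\|W^{-1/2}Z^jB\|_2\le1$ for $j<d$. For $\eta\le1/2$, induction with (6) then gives $\|W^{-1/2}Z^jB\|_2\le2^{-\lfloor j/d\rfloor}$ for all $j$. Hence $\|W^{-1/2}\Psi^{-1}x_k^+\|\le CR$ for every $k$.

By (5) with $j=k+2$, every $y\in\mathcal D$ satisfies
$$\|W^{-1/2}F^2\Psi^{-1}y\|\le CR .$$
Lemma 2, applied to each entry, extends this inequality to all $y\in S$. Since $\Psi$ is bounded, $\mu\Gamma(T)\le CR$.

(b) Let $L_i$ be the $i$-th row of $L$. By (5) and the absence of saturation, $|L_iF^2y|\le K_i$ on $\mathcal D$. Lemma 2 gives $|L_iF^2y|\le CK_i$ on $S$. By the Hahn–Banach theorem and the definition of $S$,
$$LF^2=\sum_{j<d}H_jLZ^j,$$
where the $i$-th row of $[H_0,\dots,H_{d-1}]$ has $\ell^1$-norm at most $CK_i$. Put
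$$P(z)=\sum_jP_jz^j:=I-\sum_{j<d}H_jz^{j+2}.$$
Then
$$\sum_jP_jLZ^j=0,\qquad \det P(z)=1+O(z^2),\qquad \max_{|z|=1}|\det P(z)|\le\prod_i(1+CK_i)\le CK.\tag{9}$$

Regard the dual space $E_+^*$ as an $\mathbb R[z]$-module, with $z$ acting by right multiplication by $Z$. Since $S$ is compact, the rows of $L$ generate this module. By the first relation in (9), it is a quotient of $\mathbb R[z]^{1\times p}/\mathbb R[z]^{1\times p}P$. By the Smith normal form, multiplication by $z$ on the latter module has characteristic polynomial $\det P$, up to a constant. Hence $\det(zI-Z)$ divides $\det P$, and we can write
$$\det P(z)=\det(I-zF)\,q(z)$$
with $q$ a polynomial. The second relation in (9) forces $q(0)=1$ and $q'(0)=\operatorname{tr}F$. By Cauchy's estimates, $\max_{|z|=1}|q|\ge\max(1,|\operatorname{tr}F|)$. On the unit circle,
$$|\det(I-zF)|\ge\prod_i(e^{\sigma_iT}-1)\ge2^{-d}e^{hT}.$$
The third relation in (9) now gives the claim. ∎

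The last step is a Bode-type argument. A term of the same kind appears in the signal-to-noise bounds of [4] for linear controllers. Lemma 2 is what makes it binding for a true quantizer and an arbitrary controller.

## 6 Symbolic Control Design and Critical Bandwidth

We first match Lemma 1 and Theorem 2(a) with a single design. Its controller remembers only its last output.

**Theorem 3.** *Let $\tau$ be regular, let $T\in\tau\mathbb N$ be large, and consider the timed loop with $w_k=[x_k]_\mu$, $\mu>0$. There exist a set $\mathbf U$ with $|\mathbf U|\le Ce^{hT}$, a Moore machine with state set $\mathbf U$, and a neighborhood $\mathbf X_0$ of the origin, such that*
$$\|x(t)\|\le e^{(\kappa+o(1))T}\mu\qquad\text{for all }t\ge0 .$$

*Proof.* In Steps 1 and 2, unindexed matrices refer to $E_u$.

*Step 1: an adapted norm.* For $x\in E_u$ let
$$\|x\|_*=\min\Big\{\sum_{j<r}2^j\|u_j\|:\ x=\sum_{j<r}Z^j\Psi Bu_j\Big\}.$$
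By (F1) this is a norm. It has the following properties.

- (i) $\|x\|\le e^{o(T)}\|x\|_*$, because $Z$ and $\Psi$ grow at most polynomially in $T$.
- (ii) $\|Zx\|_*\le C\|x\|_*$. This follows from Cayley–Hamilton, since the eigenvalues of $Z$ lie in the closed unit disk.
- (iii) For each $x$ there is $v$ with $\|v\|\le\|x\|_*$ and $\|Fx+Gv\|_*\le\frac12\|x\|_*$. Take $v=-u_0$ in an optimal representation.
- (iv) $\|F^2y\|_*\le e^{(\kappa+o(1))T}\|y\|$ for all $y\in E_u$.

To prove (iv), let $\chi_+$ and $\chi_0$ be the characteristic polynomials of $Z_+$ and $Z_0$. Their coefficients are bounded. The roots of $\chi_0$ have modulus one, and those of $\chi_+$ are exponentially small. Hence $\chi_0(Z_+)^{-1}$ is bounded and $\chi_+(Z_0)^{-1}$ grows at most polynomially.

For $y\in E_+$, least squares gives
$$F_+^2\chi_0(Z_+)^{-1}\Psi_+^{-1}y=\sum_{j<d}Z_+^jB_+u_j,\qquad\|u_j\|\le C\Gamma(T)\|y\| .$$
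Since $\chi_0(Z_0)=0$, we have $F^2y=\chi_0(Z)\sum_{j<d}Z^j\Psi Bu_j$ in $E_u$. This representation has degree less than $r$, so (3) gives the bound.

For $y\in E_0$, regularity gives $\|W_0^{-1}\|\le e^{o(T)}$. Hence
$$\chi_+(Z_0)^{-1}F_0^2y=\sum_{j<r-d}Z_0^j\Psi_0B_0u_j,\qquad\|u_j\|\le e^{o(T)}\|y\| .$$
Then $F^2y=\chi_+(Z)\sum_{j<r-d}Z^j\Psi Bu_j$, again of degree less than $r$. This proves (iv).

*Step 2: the input alphabet.* By (ii) and (iv), we can choose $R=e^{(\kappa+o(1))T}\mu$ so that the projection $e\in E_u$ of any vector of norm at most $\mu$ satisfies
$$\|Fe\|_*\le R/8,\qquad\|F^2e\|_*\le R/8.\tag{10}$$
Let $\mathbf U\ni0$ be a maximal set of rational vectors $v$ with $\|v\|\le R$ such that $\|G(v-v')\|_*>R/8$ for distinct $v,v'\in\mathbf U$.

The $\|\cdot\|_*$-balls of radius $R/16$ around the points $Gv$ are disjoint. Since $\|ZGv\|_*=\|\Psi Bv\|_*\le R$, property (ii) shows that their images under $Z$ lie in the ball of radius $CR$. As $\det Z=e^{-hT}$, we get $|\mathbf U|\le Ce^{hT}$.

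By (iii), maximality and the density of $\mathbb Q^m$, there is a map $\phi:E_u\to\mathbf U$ such that
$$\|x\|_*\le R\ \Longrightarrow\ \|Fx+G\phi(x)\|_*\le5R/8.\tag{11}$$

*Step 3: the controller.* Set $v_1=0$ and, for $k\ge2$,
$$\hat x_{k+1}=(Fw_k+Gv_{k-1})^u,\qquad v_k=\phi(\hat x_{k+1}).$$
This is a Moore machine with state $v_k$. With $e_k=(x_k-w_k)^u$, we have
$$x^u_{k+1}=\hat x_{k+1}+F_ue_k,\qquad \hat x_{k+2}=F_u\hat x_{k+1}+G_uv_k+F_u^2e_k-F_ue_{k+1}.$$
Choose $\mathbf X_0$ so small that the free motion satisfies $\|x(t)\|\le\mu$ on $[0,2T]$ and $\|x_3^u\|_*\le R/2$. Then $\|\hat x_3\|_*\le R$. By (10), (11) and induction, $\|\hat x_k\|_*\le R$ and $\|x_k^u\|_*\le2R$ for all $k\ge3$.

All inputs have norm at most $R$. Integrating backward from the end of each iteration and using (i) gives $\|x^u(t)\|\le e^{o(T)}R$. The stable component satisfies $\|x^-(t)\|\le C(R+\mu)$. ∎

Next we match Theorem 2(b). The design quantizes one scalar output and uses the two-step predictor familiar from minimum-variance control [2]. Its last part uses the known device of labeling cells periodically; see for instance [13].

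**Theorem 4.** *Let $A_u$ be cyclic, let $T$ be non-pathological, and let $\varepsilon>0$. The timed loop with period $T$ can be regulated to accuracy $\varepsilon$ by a finite Moore machine with $|\mathbf U|\le Ce^{hT}$, using either*

*(a) a sensor of class (S2) with $p=1$ and $K\le Ce^{hT}(1+|\operatorname{tr}F_+|)$, or*

*(b) a sensor of class (S3) with $K\le Ce^{hT}$.*

*Proof.* By (F1) and (F2), there is $\bar u\in\mathbb Q^m$ such that $(F_u,G_u\bar u)$ is controllable. Use inputs $v_k=s\nu_k\bar u$, where $s>0$ is rational and $\nu_k\in\mathbb Z$. Write $\det(I-zF_u)=1-\sum_{j=1}^r\alpha_jz^j$. Then $|\alpha_j|\le Ce^{hT}$ and $|\alpha_1-\operatorname{tr}F_+|\le n$.

In controller canonical form, $x_k^u/s$ has coordinates $(y_k,\dots,y_{k-r+1})$. Here $y_k=Lx_k$ for a row vector $L$ when $k\ge1$, the earlier $y_j$ are coordinates of the initial state, and
$$y_{k+1}=\sum_{j=1}^r\alpha_jy_{k+1-j}+\nu_{k-1}.\tag{12}$$
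With $\alpha_{r+1}=0$ and $\gamma_j=\alpha_1\alpha_j+\alpha_{j+1}$, substitution gives
$$y_{k+2}=\sum_{j=1}^r\gamma_jy_{k+1-j}+\alpha_1\nu_{k-1}+\nu_k.\tag{13}$$
Put $a=\lceil1+\sum_j|\alpha_j|\rceil$ and $R=\lceil1+\sum_j|\gamma_j|\rceil$. Then $a\le Ce^{hT}$ and $R\le Ce^{hT}(1+|\operatorname{tr}F_+|)$.

Set $\nu_0=\nu_1=0$, and take $\mathbf X_0\subseteq\mathcal B_s(0)$ to be a neighborhood of the origin on which $|y_j|<1$ for all $j\le3$. Let $\tilde y_j=0$ for $j\le1$ and $\tilde y_j=\lfloor y_j\rfloor$ for $j\ge2$, so that $|y_j-\tilde y_j|<1$ for all $j$. For $k\ge2$, let $\nu_k$ be a multiple of $R$ nearest to
$$-\sum_j\gamma_j\tilde y_{k+1-j}-\alpha_1\nu_{k-1}.$$
By (13), $|y_{k+2}|\le\sum_j|\gamma_j|+R/2<2R$. Thus $4R$ levels suffice for $w_k=\lfloor y_k\rfloor$. By (12), $|\nu_k|\le2aR$, so $4a+1$ input values suffice.

The controller stores $r$ values $\tilde y_j$ and two inputs, so it is finite. For fixed $T$, the sequences $x_k^u$ and $v_k$ are $O(s)$, and therefore so is the whole trajectory. Choosing $s$ small proves (a).

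For (b), send $\lfloor y_k\rfloor$ modulo $2a$. By (12), for $k\ge2$,
$$\Big|\lfloor y_k\rfloor-\sum_j\alpha_j\tilde y_{k-j}-\nu_{k-2}\Big|<a .$$
The controller can therefore recover $\lfloor y_k\rfloor$ from its residue and proceed as in (a). ∎

We now combine these bounds with the delay equation (1).

**Theorem 5.** *Let $(A,B)$ be stabilizable with $d\ge1$, and let $\tau$ be regular. The critical bandwidth of the grid sensors (S1) is*
$$\beta^*_1=\rho_s\,n\kappa+\rho_a\,h .$$
*If $A_u$ is cyclic, the critical bandwidths of the classes (S2) and (S3) are*
$$\beta_2^*=\rho_s(h+\sigma_1)+\rho_a\,h,\qquad\beta_3^*=(\rho_s+\rho_a)\,h .$$
*In each of these cases, if $\beta>\beta^*$, the shortest round trip among the timed solutions of the regulation problem satisfies*
$$T_{\min}(\Delta)=(1+o(1))\,\frac{(1+N_{\rm pd})\,\Delta}{1-\beta^*/\beta}\qquad\text{as }\Delta\to\infty.\tag{14}$$

*Proof.* Let $\theta$ equal $n\kappa$, $h+\sigma_1$ or $h$, according to the class, and put $\beta^*=\rho_s\theta+\rho_ah$.

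*Necessity.* Consider a solution of Problem 1. The constant delay $N_{\max}$ is admissible, so the loop (2) is bounded by $R=\varepsilon+\max_{x\in X_Q}\|x\|$. Lemma 1 gives $|\mathbf U|\ge e^{hT}$. We also have $K\ge e^{(\theta-o(1))T}$, as follows.

- For (S1), the range contains a cube of side $2\varepsilon$. Hence $K\ge(2\varepsilon/\mu)^n\ge(c\,\varepsilon\,\Gamma(T)/R)^n$ by Theorem 2(a), and (3) applies.
- For (S2), use Theorem 2(b) and the regularity condition on $f_3$.
- For (S3), use Lemma 1.

By (1),
$$T\ge(1+N_{\rm pd})\Delta+\big(\beta^*/\beta-o(1)\big)T,\tag{15}$$
where the term $o(1)$ depends neither on the solution nor on $\Delta$. If $\beta<\beta^*$, this fails for all large $T$. If $\beta>\beta^*$, it gives the lower bound in (14), because $T\ge\Delta\to\infty$.

*Sufficiency.* Let $\beta>\beta^*$, and choose $\delta>0$ with $\beta_\delta:=\beta^*+(\rho_s+\rho_a)\delta<\beta$. For a parameter $t$, fix the alphabet sizes in advance:
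$$|\mathbf U|=\lceil e^{(h+\delta)t}\rceil,\qquad K=\lceil e^{(\theta+\delta)t}\rceil .$$
For (S1), take instead $\mathbf X=[-2\varepsilon,2\varepsilon[^n$ and $\mu=2\varepsilon/\lceil e^{(\kappa+\delta/n)t}\rceil$, so that again $\ln K=(\theta+\delta)t+O(1)$. By (1), these sizes determine a round trip
$$T=(1+N_{\rm pd})\Delta+t\beta_\delta/\beta+O(1).$$
Thus $T\to\infty$ as $t\to\infty$, and $T\le t$ whenever
$$t\ge\frac{(1+N_{\rm pd})\Delta+C}{1-\beta_\delta/\beta}.\tag{16}$$
For large $t$ satisfying (16), the alphabets exceed those required by Theorems 3 and 4 at period $T$. In case (S1), we also have $e^{(\kappa+o(1))T}\mu\le\varepsilon$. Leaving the surplus symbols unused, we obtain a solution. Taking equality in (16), and letting first $\Delta\to\infty$ and then $\delta\to0$, gives the upper bound in (14). ∎

Regularity cannot be dropped from Theorem 5. Suppose that $n=2$, the eigenvalues are $\sigma_1\pm i$, and $\tau=\pi/2$. Odd multiples of $\tau$ are non-pathological and have $\operatorname{tr}F=0$. At these periods, Theorem 4(a) needs only $Ce^{hT}$ levels.

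Finally, an elementary argument shows why condition 1 of Definition 1 concerns timed loops.

**Proposition 1.** *Suppose that $N_{\min}<N_{\max}$ and that early packets are not buffered. Then every solution of Problem 1 satisfies $e^{\sigma_1T}\le2/(1-e^{-\sigma_1\tau})$.*

*Proof.* Let $\varphi$ be a left eigenvector of $A$ for $\lambda_1$, and set $q_k=\varphi(Ax_k+Bv_{k-1})$. This sequence must be bounded, and $q_1\ne0$ for some $x_1\in\mathbf X_0$. We have
$$q_{k+1}=e^{\lambda_1N_k\tau}q_k+\varphi B(v_k-v_{k-1}),$$
and $v_k$ does not depend on $N_k$. The choices $N_k=N_{\max}$ and $N_k=N_{\max}-1$ produce values that differ by at least $e^{\sigma_1T}(1-e^{-\sigma_1\tau})|q_k|$. One of them has at least half this modulus. If the stated bound fails, the adversary makes $q_k$ grow geometrically. ∎

## 7 Application to Remote Balancing

Consider a linearized pendulum on a cart whose acceleration is commanded remotely:
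$$\ddot q=u,\qquad\ddot\vartheta=\sigma_1^2\vartheta-u/l,\qquad\sigma_1=4\ \mathrm s^{-1},$$
where $l$ is the length of the pendulum. The eigenvalues are $\pm\sigma_1,0,0$, so every $\tau$ is regular, $h=\sigma_1$ and $\kappa=2\sigma_1$. We take the overhead and dropout figures from the example in [3], namely $N^+_{\rm pc}=N^+_{\rm cp}=0.2$ and $N_{\rm pd}=1$. Then $\rho_s=\rho_a=\rho=2.4/\ln2$, and Theorem 5 gives
$$\beta_1^*=9\rho\sigma_1\approx124.6,\qquad\beta_2^*=3\rho\sigma_1\approx41.5,\qquad\beta_3^*=2\rho\sigma_1\approx27.7$$
bits per second.

That example guarantees $\beta=100$ bits per second. With this bandwidth, no grid and no controller meet a given specification once the latency is large enough. In a timed loop, a uniform quantizer on one scalar output achieves regulation at every latency, with $T_{\min}\sim3.42\,\Delta$.

To see the role of the actuators, take $A=\operatorname{diag}(4,3,2,1)$, $\rho_s=\rho_a=\rho$, and a generic $B$ with $m$ columns.

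| $m$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\kappa$ | 14 | 10 | 9 | 8 |
| $\beta_1^*/\rho$ | 66 | 50 | 46 | 42 |

For every $m$, we have $\beta_2^*/\rho=24$ and $\beta_3^*/\rho=20$. Additional actuators thus save bandwidth when the sensor is a grid, although they do not affect the entropy.

## 8 Conclusions

For unstable linear plants and regular sampling times, we determined the bandwidth at which the NCS of [3] can sustain long packets and large latencies. The state grid costs $n\kappa$ on the sensor branch. When the non-stable part is cyclic, the best non-saturating uniform quantizer costs $h+\sigma_1$, and discarding its leading digits lowers the cost to $h$.

The results concern long round trips and do not exclude solutions with short ones below the critical bandwidth. We have not settled the case $\beta=\beta^*$, the value of $\beta_2^*$ for non-cyclic plants, or the extension to nonlinear plants.

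## Appendix

Brunn's theorem, used in Lemma 2, states that the $(d-1)$-th root of the volume of parallel sections of a convex body in $\mathbb R^d$, $d\ge2$, is concave on its support [14]. For $d=1$, inequality (8) is immediate.

We also use the Turán–Nazarov inequality [11, 12]. If $g(t)=\sum_{j=1}^Ja_je^{\nu_jt}$ and $E\subseteq[0,1]$ has positive measure, then
$$\max_{[0,1]}|g|\le e^{\max_j|\operatorname{Re}\nu_j|}\Big(\frac{C_0}{\operatorname{meas}E}\Big)^{J-1}\sup_E|g|,\tag{17}$$
where $C_0$ is an absolute constant. By letting exponents coalesce, (17) extends to exponential polynomials, with $J=\sum_\nu(1+\deg g_\nu)$. In the following proof, constants depend on $f$.

**Lemma 3.** *Let $f$ be a nonzero exponential polynomial. Then $\operatorname{ord}f=\limsup_{T\to\infty}T^{-1}\ln|f(T)|$. For almost every $\tau>0$, the ratio $T^{-1}\ln|f(T)|$ converges to $\operatorname{ord}f$ along $\tau\mathbb N$. If all exponents are real, it does so for every $\tau$. The order of a product is the sum of the orders.*

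*Proof.* Let $\sigma=\operatorname{ord}f$. Clearly $|f(T)|\le e^{(\sigma+o(1))T}$. The translates $f(t+\cdot)$ lie in a fixed finite-dimensional space, on which the maximum norm over $[0,1]$ is equivalent to the largest modulus of a coefficient. Translation multiplies the leading coefficient of $f_\nu$ by $e^{\nu t}$. Hence
$$\max_{[t,t+1]}|f|\ge c\,e^{\sigma t},$$
which proves the first statement.

Fix $\delta>0$, and call $T$ bad if $|f(T)|<e^{(\sigma-\delta)T}$. By (17), for large $t$ the bad points of $[t,t+1]$ have measure at most $Ce^{-\delta t/J}$. So the bad points of $[t,\infty[$ have measure at most $C_\delta e^{-\delta t/J}$. For $\tau_1>0$ and large $N$, the set of $\tau\ge\tau_1$ for which $N\tau$ is bad therefore has measure at most $C_\delta e^{-\delta N\tau_1/J}/N$. These measures are summable in $N$. The Borel–Cantelli lemma, applied for a sequence of values of $\delta$ and $\tau_1$ tending to zero, proves the second statement.

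If the exponents are real, a single term $T^je^{\sigma T}$ dominates, which proves the third statement. Finally, the lexicographically largest exponent of a product is the sum of those of its factors, and it cannot cancel. ∎
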